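\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage[shortlabels]{enumitem}

\newcommand{\pp}{\mathtt{p}}
\newcommand{\kk}{\mathtt{k}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\clb}{\mathrm{clb}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ins}[1]{\textsf{#1}}

\begin{document}
\title{Inapproximable Confidence Bounds in PEDAL with a Pointwise Credence and a Known Program}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Inapproximable Confidence Bounds}
\institute{}
\maketitle

\begin{abstract}
Logan's logic PEDAL turns credences about the parts of a program into confidence bounds for the whole. I show that two mild assumptions make these bounds impossible to approximate. Keep PEDAL's language and its finitely supported models, and fix a rational $0<q<1$. Suppose the agent knows what one program does and, at each state, has credence at least $q$ that a second program meets a fixed specification there. Then for every $0<\eps<q$, no algorithm separates the formulas whose best bound is $0$ from those whose best bound is at least $q-\eps$. The least additive error an algorithm can guarantee is exactly $q/2$. No recursively enumerable set of sound axioms, even with PEDAL's infinitary rule, proves that every formula of the second sort has positive probability. The best bound is computable if no program is assumed known, or if the credence concerns all states at once.
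\end{abstract}

\section{Introduction}

We begin with the vocabulary of PEDAL \cite{logan}. \emph{Ground formulas} are the formulas of PDL$^\Box$, which is propositional dynamic logic with an additional modality $\Box$. A PDL$^\Box$-model has a set $S$ of states, a valuation of the atomic formulas, an equivalence relation $R_\Box$ interpreting $\Box$, and a \emph{program valuation} $v$ assigning a subrelation of $R_\Box$ to each atomic program. Truth at a state depends only on the $R_\Box$-class of that state. We will use the following standard facts \cite{fl,gp}.\medskip

\noindent\textbf{Fact:} Let $\Delta$ be the Fischer--Ladner closure of a finite set of ground formulas. In a model where $R_\Box$ is universal, identify the states that agree on $\Delta$, and let an atomic program join two classes when it joins some of their members. This \emph{filtration} preserves the truth values of the members of $\Delta$. Consequently, PDL$^\Box$-validity is decidable.\medskip

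A \emph{PEDAL-model} $M$ fixes $S$, the atomic formulas and $R_\Box$, but has a finitely supported probability distribution $\mu$ on program valuations in place of a single one. (In \cite{logan}, $\mu$ is presented by a finite partition whose non-null cells are finite. Since cells may be singletons, this gives exactly the finitely supported distributions.) Write $M(v)$ for the PDL$^\Box$-model obtained by choosing $v$, and put
\[
\mu(s,\gamma)=\mu\{v: M(v),s\vDash\gamma\}.
\]
The language $\LL_1$ consists of Boolean combinations of formulas $\Pr(\gamma)\geq r$, with $\gamma$ ground and $r\in[0,1]$ rational. Such a formula is true at $s$ when $\mu(s,\gamma)\geq r$, and other comparisons are abbreviations. Call $s$ \emph{crisp} if $\mu(s,\gamma)\in\{0,1\}$ for every ground $\gamma$.

Logan's proof system has axioms (A1)--(A7), modus ponens (R1), a rule (R2) giving $\Pr(\gamma)=1$ for each PDL$^\Box$-theorem $\gamma$, and one infinitary rule:
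\begin{enumerate}[leftmargin=3em]
\item[(R3)] If $r>0$, the premises $A\to\Pr(\gamma)\geq r-\frac1n$, one for each integer $n\geq\frac1r$, yield $A\to\Pr(\gamma)\geq r$.
\end{enumerate}
About (A1)--(A7) and (R2) we need only know that they produce a recursively enumerable (r.e.) set of formulas true at every state of every PEDAL-model.

\section{A Motivating Example}

Fix atomic formulas $a,b$ and distinct atomic programs $\pp,\kk$, and let
\[
g\;:=\;a\to[\pp]b.
\]
Logan's agent Anne says she is 60\% sure that $\pp$ meets this specification. Logan reads her as saying $\Pr(\Box g)\geq0.6$: she is 60\% sure that $\pp$ is right on all inputs. But she might mean only that, whichever input we name, she is 60\% sure that $\pp$ is right on it. This is a familiar attitude to software, since one can trust a program on each input while being certain that it has a bug somewhere. On this \emph{pointwise} reading, $\Pr(g)\geq0.6$ is true at every state.

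Suppose also that Anne has no doubts about $\kk$, which might be her own test harness. Say that $\kk$ is \emph{known} in $M$ if $v(\kk)$ is the same for all $v$ in the support of $\mu$. As usual in PDL, neither program need be deterministic.

\begin{definition}
$\KK_q$ is the class of PEDAL-models in which $\kk$ is known and $\mu(s,g)\geq q$ at every state $s$. The \emph{best confidence lower bound} for a ground formula $\delta$ is
\[
\clb_q(\delta)=\inf\{\mu(s,\delta): M\in\KK_q\text{ and $s$ is a state of }M\}.
\]
\end{definition}

Some values are easy to find. We have $\clb_{0.6}(\Box g)=0$, because three equally likely valuations can each make $g$ fail at a different single state. Next consider $\langle\kk\rangle\top\to\langle\kk\rangle g$. Its bound is at least $0.6$, because we can fix a $\kk$-successor and apply Anne's credence there. This uses her knowledge of $\kk$, since an unknown $\kk$ might always lead to the state where $g$ fails.

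How sure should Anne be of an arbitrary $\delta$? She can always give a crude answer.

\begin{lemma}\label{trivial}
If $\delta$ is PDL$^\Box$-valid then $\clb_q(\delta)=1$. Otherwise $\clb_q(\delta)\leq q$.
\end{lemma}
\begin{proof}
The first claim is clear. For the second, take a PDL$^\Box$-model with program valuation $v$ in which $\delta$ fails at $s$. Let $v'$ agree with $v$ except that $v'(\pp)=\emptyset$, so that $g$ holds everywhere under $v'$. Choose $v'$ with probability $q$ and $v$ with probability $1-q$.\qed
\end{proof}

\textbf{What I show in this paper is that, for rational $0<q<1$, no algorithm improves on the crude answer in the worst case: none separates $\clb_q(\delta)=0$ from $\clb_q(\delta)\geq q-\eps$, however small $\eps>0$ is.}

This limits the project of \cite[\S6]{logan}, which is to make PEDAL finitary and implementable. I make no claim against that project for validity over \emph{all} PEDAL-models. But it cannot be extended to $\KK_q$, even approximately, and neither can the completeness theorem that uses (R3).

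The closest earlier work is on probabilistic description logics, whose models also put a distribution on interpretations over a fixed domain. Lutz and Schr\"oder \cite{ls} and Guti\'errez-Basulto et al.\ \cite{gjls} prove undecidability when probabilistic roles are combined with linear inequalities or independence constraints. Abadi and Halpern \cite{ah} prove high undecidability for first-order probability logic. Those results concern satisfiability in languages that state exact relations between probabilities. Here there is one threshold, and the same formulas are hard whether it is 2\% or 99\%. Undecidability with a gap is known for probabilistic automata \cite{cl,mhc}, but an automaton comes with exact transition probabilities, while Anne's distribution is chosen adversarially. On the decidable side, Kozhemiachenko and Sedl\'ar \cite{ks} allow modalities on both sides of $\Pr$ over finitely branching models, with a separate measure at each state.

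The difficulty, then, is to get arbitrarily precise arithmetic from one very imprecise constraint. I borrow the usual representation of a counter value $c$ by the probability $2^{-c}$ (cf.\ \cite{ls,gjls}), cut-and-choose division, and the density increment style of argument \cite{roth}. Comparing events by splitting them along an auxiliary event goes back to \cite{kps}; see also \cite{iimm}. The games below resemble the population games of \cite{bdggg}, whose objectives are qualitative. The new ingredients are the two amplification steps, Lemmas~\ref{seize} and~\ref{count}.

\section{Reasoning About Games}

It is easier to write games than formulas, so we first show how to turn one into the other. A \emph{space} is a finite nonempty set $\Omega$ with a probability measure $\mu$ that is positive on every point.

A \emph{protocol} is a finite flowchart with variables $X_1,\dots,X_d$. It can be played on any space by two players, Prover (she) and Skeptic (he), who both see everything. The variables range over subsets of $\Omega$ and are initially empty. A \emph{term} $t$ is a Boolean combination of variables and $\Omega$. Each node carries one of the following instructions.
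\begin{itemize}
\item $X:=t$.
\item \ins{guess} $X$. Prover chooses a new value for $X$.
\item \ins{hit} $t$ \ins{with} $X$. Skeptic names a point of $t$, and Prover chooses a new value for $X$ containing it. If $t$ is empty, the play ends.
\item \ins{require} $t=\emptyset$. If $t$ is nonempty, Prover \emph{forfeits}. Inclusions and equalities between terms can be required in this way.
\item A choice among finitely many next nodes, made by a specified player.
\item \ins{bet} $t$. Nothing changes. The \emph{value} of the bet is $\mu(t)$.
\item \ins{stop}. The play ends.
\end{itemize}
Plays may be infinite. Prover \emph{holds} the protocol to $\beta$ on a space if she has a strategy under which she never forfeits and every bet has value at most $\beta$. Skeptic \emph{beats} $\beta$ if he has a strategy under which every play contains a forfeit or a bet of value greater than $\beta$. These cannot both happen.

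The \emph{candidates} of a PEDAL-model are the relations $v(\pp)$ for $v$ in the support of $\mu$. Every PEDAL-model has finitely many.

\begin{lemma}\label{translate}
From a protocol $\Gamma$ one can compute a ground formula $\theta$, whose only programs are $\kk$ and $\pp$, such that for every $\beta\in[0,1]$:
\begin{enumerate}[(a)]
\item If Prover holds $\Gamma$ to $\beta$ on some uniform space, then some finite-state model in $\KK_{1-\beta}$ has a crisp state $s$ with $\mu(s,\theta)=1$.
\item Let $M$ have at most $N$ candidates, with $\kk$ known. If $\mu(s,\theta)=w>0$ and $\mu(s',\neg g)\leq\beta w$ at every state $s'$, then Prover holds $\Gamma$ to $\beta$ on some space with at most $N$ points.
\end{enumerate}
\end{lemma}
\begin{proof}
Take new atomic formulas $\mathit{init},o_1,\dots,o_d$, and an atomic formula $\ell$ for each node $\ell$. Put $x_i:=\langle\pp\rangle o_i$. For a term $t$, let $\hat t$ be the corresponding Boolean combination of the $x_i$, with $\top$ for $\Omega$. Let
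\[
\theta\;:=\;\Diamond\mathit{init}\land\Box\chi.
\]
Here $\chi$ is the conjunction of $\mathit{init}\to(\ell_0\land\bigwedge_i\neg x_i)$, where $\ell_0$ is the initial node, and of the formulas $\ell\to\varphi$ for each node $\ell$ and each of the following $\varphi$.
\begin{enumerate}[(i)]
\item $(\hat t_i\to[\kk]x_i)\land(\neg\hat t_i\to[\kk]\neg x_i)$, for each $X_i$ whose value Prover does not choose at $\ell$. The term $t_i$ is the one assigned to $X_i$ at $\ell$ if there is one, and is $X_i$ otherwise.
\item $\langle\kk\rangle\ell'$ at an assignment, \ins{guess}, \ins{require} or \ins{bet} with next node $\ell'$. At a choice we take the disjunction (for Prover) or conjunction (for Skeptic) of the $\langle\kk\rangle\ell'$ over the next nodes. At \ins{hit} $t$ \ins{with} $X_i$ we take $\hat t\to\langle\kk\rangle(\ell'\land x_i)$.
\item $\neg\hat t$ at \ins{require} $t=\emptyset$, and $\hat t\to\neg g$ at \ins{bet} $t$.
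\end{enumerate}
A \emph{position} is a node together with values for the variables.

For (a), call a position \emph{safe} if Prover can hold $\Gamma$ to $\beta$ starting from it. The states of our model are the safe positions and further states $z_0,\dots,z_d$, and $R_\Box$ is universal. Make $\ell$ true at the positions with node $\ell$, $\mathit{init}$ at the initial position only, $o_i$ at $z_i$ only, $a$ everywhere, and $b$ everywhere except $z_0$.

For $\omega\in\Omega$, define $v_\omega$ as follows. The relation $v_\omega(\kk)$ consists of all legal one-step moves between safe positions. The relation $v_\omega(\pp)$ joins a position to $z_i$ (for $i\geq1$) when $\omega\in X_i$, and joins it to $z_0$ when its instruction is \ins{bet} $t$ and $\omega\in t$. Other atomic programs are empty. Choose $\omega$ uniformly at random.

Under $v_\omega$, the formula $\hat t$ holds at a position just when $\omega\in t$. So (i) holds because $\kk$-edges are legal moves. Clause (ii) holds because, at a safe position, Prover can meet each option of Skeptic's by moving to a safe position. Clause (iii) holds by safety and the definition of $v_\omega(\pp)$. Thus $\theta$ is true everywhere under every $v_\omega$. The formula $g$ fails only at bets, with probability equal to their value. Hence the model is in $\KK_{1-\beta}$.

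Since $\Omega$ is uniform, each permutation $\sigma$ of $\Omega$ permutes the safe positions. This gives an isomorphism from $M(v_\omega)$ to $M(v_{\sigma(\omega)})$ that fixes $z_0$. So $z_0$ is crisp.

For (b), note that the formulas in question depend on $v$ only through $v(\pp)$. Let $\Omega$ be the set of candidates under which $\theta$ holds at $s$, with the conditional measure. Under each of them, $\chi$ holds throughout the $R_\Box$-class of $s$, and this class is closed under $\kk$. Say that a state $s'$ in the class \emph{represents} a position if the position's node is true at $s'$ and each $X_i$ is the set of members of $\Omega$ under which $x_i$ holds at $s'$. The initial position is represented by a state satisfying $\mathit{init}$.

Prover keeps a representing state throughout the play. Since $\Omega$ is nonempty, (ii) supplies a $\kk$-successor for the next node. At her choices she takes a node that has such a successor, and at Skeptic's choices all nodes have one. At a \ins{hit}, she applies (ii) under the candidate he names. When she must choose the value of a variable, she reads it off the successor. Because $\kk$ is known, this state is a successor under \emph{every} member of $\Omega$, so by (i) the other variables have the right values there. By (iii) she never forfeits, and a bet made at $s'$ has value at most $\mu(s',\neg g)/w\leq\beta$.\qed
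\end{proof}

\section{Amplifying Errors Part 1: Small Events}

A bet cannot detect what happens inside an event of tiny probability. To repair this, let a \emph{conditional protocol} be one whose bets have the form \ins{bet} $t\mid t'$. The value of this bet is $\mu(t\cap t')/\mu(t')$, or $0$ if $t'$ is empty. Conditional bets can be simulated by letting Skeptic collect small winnings until they add up.

\begin{lemma}\label{seize}
From a conditional protocol $\Gamma$ one can compute an ordinary protocol $\Gamma'$ such that for all integers $m\geq2$ and $N\geq1$:
\begin{enumerate}[(a)]
\item If Prover holds $\Gamma$ to $1/m$ on all sufficiently large uniform spaces, then she holds $\Gamma'$ to $2/m$ on all sufficiently large uniform spaces.
\item If Skeptic beats $1-1/m$ in $\Gamma$ on every space with at most $N$ points, then he does so in $\Gamma'$ as well.
\end{enumerate}
\end{lemma}
\begin{proof}
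$\Gamma'$ has two new variables, $F$ and $D$. It sets $F:=\Omega$ and goes to a \emph{restart} node, where Prover has two options.
\begin{itemize}
\item \emph{Retire:} \ins{bet} $D\cup F$, then \ins{stop}.
\item \emph{Play:} \ins{bet} $D$, empty the variables of $\Gamma$, and run $\Gamma$ inside $F$.
\end{itemize}
To run $\Gamma$ inside $F$, we intersect each of its terms and each newly chosen value with $F$. We also replace each \ins{bet} $t\mid t'$ by a choice for Skeptic. He may continue, or he may \emph{seize} the bet, which executes
\[
D:=D\cup(t\cap t');\qquad F:=F\setminus t'
\]
and returns to the restart node. So the seized sets $t'$ are disjoint, their union is $\Omega\setminus F$, and $D$ is the union of their parts $t\cap t'$. Between restarts, if $F$ is nonempty, the players are playing $\Gamma$ on $F$ with the conditional measure.

For (a), Prover retires once $\mu(F)\leq1/m$. Until then $F$ is a uniform space with more than $|\Omega|/m$ points, so for large $\Omega$ she can follow her strategy for $\Gamma$. Every seized bet has $\mu(t\cap t')\leq\mu(t')/m$. Hence $\mu(D)\leq1/m$ throughout, and $\mu(D\cup F)\leq2/m$ when she retires.

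For (b), Skeptic follows his strategy for $\Gamma$ on $F$ and seizes the first bet of value greater than $1-1/m$. Every seized bet has $\mu(t'\setminus t)<\mu(t')/m$. Hence $\mu(D\cup F)>1-1/m$ at every restart. Each seizure removes at least one point from the finite set $F$. So unless Prover forfeits, she eventually retires or chooses to play with $F=\emptyset$. Either way there is a bet of value $\mu(D\cup F)$.\qed
\end{proof}

\section{Amplifying Errors Part 2: Small Discrepancies}

A \emph{two-counter machine} is a finite deterministic program with counters $c_1,c_2$, both initially $0$. A step either increments a counter, or branches on whether a counter is $0$ and decrements it if it is not. There is also a halting instruction, which we do not count as a step. The set of machines that halt is r.e.\ and undecidable \cite{minsky}.

Prover will be asked to exhibit a halting run, representing the counter value $c$ by a set of relative size $2^{-c}$. In a long run she could cheat through very small errors, which no single bet would detect. So Skeptic is allowed to turn any error into a slight increase of a certain conditional probability, after which Prover must start her run again.

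She cannot be made to start again forever, since an honest Prover needs a finite space. Instead she chooses a set $U$, of measure $u$, that controls both her time and the number of repetitions. Her runs may have only about $\log(1/u)$ steps, and she must be prepared for about $1/u$ repetitions. A false run that short contains an error large enough for that many repetitions to expose.

\subsection{The Protocol}

Fix a machine $E$ and an integer $m\geq2$. Choose $h$ with $(1-1/m)^h\leq1/(16m^2)$. The conditional protocol $\Gamma_{E,m}$ is as follows.
\begin{enumerate}
\item \ins{hit} $\Omega$ \ins{with} $U$; \ $R:=\Omega$.
\item \ins{hit} $\Omega$ \ins{with} $Z$; \ \ins{guess} $P_1,\dots,P_m$; \ \ins{require} $Z\subseteq\bigcup_iP_i$; \ Skeptic chooses $i$; \ $P:=P_i$.
\item \ins{bet} $P\mid Z$. Prover either goes on to line 4, or chooses \ins{require} $R=\emptyset$; \ins{stop}.
\item \ins{guess} $B$; \ \ins{bet} $B\mid B\cup U$; \ $R:=R\setminus B$.
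\item $C:=U$; \ $X_1:=Z$; \ $X_2:=Z$; \ simulate $E$ from its initial instruction.
\end{enumerate}
The simulation uses a copy of the flowchart of $E$. The halting instruction becomes \ins{stop}. Every other instruction begins with $h$ copies of the \emph{clock} block
\[
\ins{guess } C';\quad \ins{require } C\subseteq C';\quad \ins{bet } C\mid C';\quad C:=C'
\]
and then continues as follows, where $X$ is the variable $X_i$ of the counter involved.
\begin{itemize}
\item \emph{Increment:} \ins{guess} $Y$; \ \ins{require} $Y\subseteq X$; \ $\ins{compare}(Y,X\setminus Y)$; \ $X:=Y$.
\item \emph{Branch:} Prover chooses which branch to follow. On the zero branch, \ins{require} $X=Z$. On the other, \ins{guess} $Y$; \ \ins{require} $Y\subseteq Z\setminus X$; \ $\ins{compare}(X,Y)$; \ $X:=X\cup Y$.
\end{itemize}
Finally, $\ins{compare}(V,W)$ is a choice for Skeptic. Let $H=(V\cap P)\cup(W\setminus P)$. He may let the simulation continue. Or he may \emph{interrupt} it, replace $Z$ by one of
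\[
W,\qquad Z\setminus W,\qquad H,\qquad Z\setminus H,
\]
and return to line 3. Note that $V$ and $W$ are always subsets of $Z$. A \emph{round} lasts from one visit to line 3 until the next, or for the rest of the play if there is no next visit.

\subsection{Correctness}

\begin{lemma}\label{count}
\begin{enumerate}[(a)]
\item If $E$ halts, then Prover holds $\Gamma_{E,m}$ to $1/m$ on all sufficiently large uniform spaces.
\item If $E$ does not halt within $N$ steps, then Skeptic beats $1-1/m$ in $\Gamma_{E,m}$ on every space with at most $N$ points.
\end{enumerate}
\end{lemma}
\begin{proof}
For (a), suppose $E$ halts after $n$ steps. Put $T=2m^{hn+1}$, and let $\Omega$ be uniform with $|\Omega|\geq\max(T,m2^{nT})$. Prover chooses $U$ with $\lfloor|\Omega|/m^{hn}\rfloor$ points and $Z$ with $m2^{nT}$ points, each containing the point Skeptic names. She divides $Z$ into $m$ equal parts $P_i$. In every simulation she follows the true run of $E$.

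In each clock block she takes $|C'|=m|C|$. There is room for this, since a simulation has at most $hn$ such blocks. At line 4 she takes $B\subseteq R$ with $\min(|R|,\lfloor|U|/m\rfloor)$ points. All these bets have value at most $1/m$. She stops at line 3 as soon as $R$ is empty. Since
\[
\lfloor|U|/m\rfloor=\lfloor|\Omega|/m^{hn+1}\rfloor\geq|\Omega|/T,
\]
she begins at most $T$ simulations.

Say that a set has \emph{weight} $w$ if it has $w$ points in $P$ and $(m-1)w$ points outside $P$. We allow $w=0$. Prover maintains the following invariant: after $j$ interruptions, $Z$ has a weight $w$ divisible by $2^{n(T-j)}$. It holds initially, and it makes the value of the bet at line 3 at most $1/m$.

When a simulation begins we have $j<T$, so $2^n$ divides $w$. The counters never exceed $n$. So she can choose each $Y$ in such a way that $X_i$ always has weight $2^{-c_i}w$, and she then meets every requirement. At each comparison, $V$ and $W$ have the same weight, which is an integer multiple of $w/2^n$. Then $H$ has that weight too. So all four of Skeptic's options have weights that are integer multiples of $w/2^n$, and an interruption preserves the invariant.

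For (b), Skeptic names arbitrary points at lines 1 and 2, so that $U$ and $Z$ are nonempty. Put
\[
u=\mu(U)>0,\qquad\eta=4m^2u,\qquad x=\mu(P\mid Z).
\]
At line 2 he chooses $P$ with $x\geq1/m$. We describe the rest of his strategy along a play with no forfeit and no bet of value above $1-1/m$, and show that no such play exists.

\emph{Step 1: a discrepancy raises $x$.} Skeptic will keep $Z$ nonempty and never decrease $x$. By the bet at line 3, we then have $1/m\leq x\leq1-1/m$ in every round. So $x(1-x)\geq1/(2m)$, and the measures
\[
\nu=\mu(\,\cdot\mid Z\cap P),\qquad\nu'=\mu(\,\cdot\mid Z\setminus P)
\]
are defined. For $Q\subseteq Z$ put $e(Q)=\nu(Q)-\nu'(Q)$. Since $\mu(Q\mid Z)=x\nu(Q)+(1-x)\nu'(Q)$, we have
\[
\mu(P\cap Q\mid Z)-x\,\mu(Q\mid Z)=x(1-x)e(Q).
\]
If $e(Q)>0$ then $Q$ is nonempty, and dividing by $\mu(Q\mid Z)\leq1$ gives
\begin{equation}\label{gain}
\mu(P\mid Q)-x\;\geq\;e(Q)/(2m).
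\end{equation}
At $\ins{compare}(V,W)$ we have $\nu(H)=\nu(V)$ and $\nu'(H)=\nu'(W)$, so
\[
\nu(V)-\nu(W)=e(H)-e(W).
\]
Skeptic interrupts exactly when $|\nu(V)-\nu(W)|>\eta$. Since $e(Z\setminus Q)=-e(Q)$, one of his four options $Q$ then has $e(Q)>\eta/2$, and he chooses it. By (\ref{gain}), $x$ rises by more than $\eta/(4m)=mu$.

\emph{Step 2: some simulation is never interrupted.} The bet at line 4 gives $\mu(B)\leq(1-1/m)(\mu(B)+u)$, that is, $\mu(B)\leq(m-1)u$. So $x+\mu(R)$ increases from each visit to line 3 to the next. It exceeds $1$ at the first visit. Hence $R$ is never empty at line 3, and Prover cannot stop there. By Step 1 there are only finitely many interruptions. So there is a last round, and in it a simulation is begun and is not interrupted. Every comparison in that simulation has $|\nu(V)-\nu(W)|\leq\eta$.

\emph{Step 3: that simulation is short.} The $h$ clock blocks of each simulated step multiply $\mu(C)$ by at least $16m^2$. In particular $C$ gains a point at each step. So there are at most $N$ steps, and the simulation must end at the halting instruction. Moreover, if it has a $j$th step, then $(16m^2)^ju\leq1$, so
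\begin{equation}\label{short}
2^j\eta\;\leq\;\frac{4m^2}{(8m^2)^j}\;\leq\;\frac12.
\end{equation}

\emph{Step 4: that simulation is correct.} We show by induction on $j$ that its first $j$ steps follow the true run of $E$, and that afterwards the true counter values satisfy
\[
|\nu(X_i)-2^{-c_i}|\leq(2^j-1)\eta\qquad(i=1,2).
\]
This is clear for $j=0$. Suppose the $j$th step concerns the counter $c$ with variable $X$, and put $\xi=(2^{j-1}-1)\eta$. By (\ref{short}), $2\xi+\eta=(2^j-1)\eta<1/2$. There are three cases.
\begin{itemize}
\item At an increment, $\nu(Y)$ is within $\eta/2$ of $\nu(X)/2$. So it is within $(\xi+\eta)/2$ of $2^{-(c+1)}$.
\item On the zero branch, $\nu(X)=1$. So $2^{-c}\geq1-\xi>1/2$, and $c=0$.
\item On the other branch, $\nu(X\cup Y)=\nu(X)+\nu(Y)$ is within $2\xi+\eta<1/2$ of $2^{-(c-1)}$. As it is at most $1$, we must have $c\geq1$.
\end{itemize}
This completes the induction. So $E$ halts within $N$ steps, contrary to assumption.\qed
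\end{proof}

\begin{theorem}\label{main}
From a two-counter machine $E$ and a rational $0<\eps<1$ one can compute a ground formula $\delta_E$, whose only programs are the atomic programs $\kk$ and $\pp$, such that:
\begin{enumerate}[(a)]
\item If $E$ halts, then some finite-state model in $\KK_{1-\eps}$ has a crisp state $s$ with $\mu(s,\delta_E)=0$.
\item If $E$ does not halt within $N$ steps, then for every $q\in[0,1]$ and every model in $\KK_q$ with at most $N$ candidates, $\mu(s,\delta_E)>q-\eps$ at every state $s$.
\end{enumerate}
In particular, for all $0\leq q\leq1-\eps$, we have $\clb_q(\delta_E)=0$ if $E$ halts and $\clb_q(\delta_E)\geq q-\eps$ if it does not.
\end{theorem}
\begin{proof}
Choose $m\geq2/\eps$. Apply Lemma~\ref{seize} to $\Gamma_{E,m}$ to get $\Gamma'$, apply Lemma~\ref{translate} to $\Gamma'$ to get $\theta$, and let $\delta_E=\neg\theta$. Part (a) follows from parts (a) of Lemmas~\ref{count}, \ref{seize} and~\ref{translate}.

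For (b), let $w=\mu(s,\theta)$. We may assume $w>0$. By Lemmas~\ref{count} and~\ref{seize}, Skeptic beats $1-1/m$ in $\Gamma'$ on every space with at most $N$ points. So by Lemma~\ref{translate}(b) some state $s'$ satisfies
\[
1-q\;\geq\;\mu(s',\neg g)\;>\;(1-1/m)w\;\geq\;w-\eps.
\]
Thus $\mu(s,\delta_E)=1-w>q-\eps$. The last claim follows because every model has finitely many candidates and $\KK_{1-\eps}\subseteq\KK_q$.\qed
\end{proof}

\section{Consequences for the Infinitary Rule}

Throughout this section, fix rationals $0<q<1$ and $0<\eps<q$. Each claim gets stronger as $\eps$ decreases, so in the proofs we assume $\eps\leq1-q$.

\begin{corollary}\label{approx}
No decidable set contains every $\delta$ with $\clb_q(\delta)\geq q-\eps$ and no $\delta$ with $\clb_q(\delta)=0$. There is an algorithm that computes $\clb_q$ to within additive error $\beta$ if and only if $\beta\geq q/2$.
\end{corollary}
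\begin{proof}
By Theorem~\ref{main}, such a set would decide halting. An algorithm with error $\beta<q/2$ would give such a set for $\eps<q/2-\beta$, by comparing its output with $q/2$. For error $q/2$, output $1$ if $\delta$ is PDL$^\Box$-valid and $q/2$ otherwise, and apply Lemma~\ref{trivial}.\qed
\end{proof}

One might hope that (R3) makes up the difference, since a system with an infinitary rule need not have an r.e.\ set of theorems. It does not.

\begin{theorem}\label{incomplete}
Let $\Sigma$ be an r.e.\ set of $\LL_1$-formulas, each true at every state of every model in $\KK_q$. There is a ground formula $\delta$ with $\clb_q(\delta)\geq q-\eps$ such that $\Pr(\delta)>0$ is not derivable from $\Sigma$ using (A1)--(A7) and (R1)--(R3).
\end{theorem}
\begin{proof}
We may assume that $\Sigma$ contains (A1)--(A7) and all conclusions of (R2). Take a propositional variable $y_\gamma$ for each ground formula $\gamma$. For $A\in\LL_1$, obtain $A^\flat$ by replacing each $\Pr(\gamma)\geq r$ with $y_\gamma$ if $r>0$ and with $\top$ if $r=0$. Let $\Sigma^+$ be the set of all $A$ such that $A^\flat$ is a tautological consequence of $\{B^\flat:B\in\Sigma\}$. By propositional compactness, $\Sigma^+$ is r.e.

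The set $\Sigma^+$ contains $\Sigma$ and is closed under (R1). It is also closed under (R3), because any premise with $n>1/r$ has the same translation as the conclusion. So it contains everything derivable from $\Sigma$.

Suppose $E$ halts, and take the crisp state $s$ of Theorem~\ref{main}(a). Make $y_\gamma$ true just when $\mu(s,\gamma)=1$. By crispness, each $A^\flat$ is then true just when $A$ is true at $s$. So every member of $\Sigma^+$ is true at $s$, and $\Pr(\delta_E)>0$ is not in $\Sigma^+$.

Thus the machines $E$ for which $\Pr(\delta_E)>0$ is in $\Sigma^+$ form an r.e.\ set of non-halting machines. This set must omit some non-halting $E$, and we take $\delta=\delta_E$.\qed
\end{proof}

Logan suggests three routes to a finitary system: schematic variables, a finite range of probabilities, and a bound on the number of states. Theorem~\ref{incomplete} applies to any effective version of the first that is sound for $\KK_q$, since we can take $\Sigma$ to be its $\LL_1$-theorems. The other two discard models, and so can make Anne overconfident. They do so even if the restriction is allowed to depend computably on the formula.

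\begin{corollary}
For every computable function $f$ from ground formulas to positive integers there is a $\delta$ with $\clb_q(\delta)=0$ such that $\mu(s,\delta)>q-\eps$ at every state of every model in $\KK_q$ that has at most $f(\delta)$ states, or in which every valuation in the support has probability at least $1/f(\delta)$.
\end{corollary}
\begin{proof}
Such models have at most $N(\delta)=2^{f(\delta)^2}$ candidates. Some machine $E$ halts but not within $N(\delta_E)$ steps, since otherwise halting would be decidable. Apply both parts of Theorem~\ref{main} to it.\qed
\end{proof}

\section{Dropping an Assumption}

Both of our assumptions about Anne are needed. First, replace the pointwise credence by Logan's $\Pr(\Box g)\geq q$, keeping $\kk$ known. If $\delta$ is valid, its best bound is $1$. If $\Box g\to\delta$ is valid but $\delta$ is not, the best bound is $q$, by the model in Lemma~\ref{trivial}. Otherwise a single valuation satisfying $\Box g\land\neg\delta$ shows that it is $0$. So the best bound is computable.

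Second, keep the pointwise credence and drop the known program. The following is an application of the standard quasimodel method \cite{gkwz,gjls}.

\begin{proposition}
Given a ground formula $\delta$ and a rational $q\in[0,1]$, the infimum of $\mu(s,\delta)$ over all PEDAL-models in which $\Pr(g)\geq q$ holds at every state is a rational number, and can be computed.
\end{proposition}
\begin{proof}
We may take $R_\Box$ to be universal. Let $\Delta$ be the Fischer--Ladner closure of $\{\delta,g\}$. The \emph{type} of a state in a PDL$^\Box$-model is the set of members of $\Delta$ true there. The \emph{kind} of the model is the set of types it realizes. Since PDL$^\Box$ is decidable, we can list the kinds. For each kind $K$, filtration gives a model $M_K$ whose states are the members of $K$, each having itself as its type.

A \emph{table} consists of a set of kinds, the set $J$ of pairs $(K,\tau)$ with $K$ one of these kinds and $\tau\in K$, and probability distributions $d_j$ on $J$ for $j\in J\cup\{*\}$, such that:
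\begin{enumerate}[(i)]
\item all the $d_j$ have the same marginal $\lambda$ on kinds;
\item the types in the support of any one $d_j$ agree on atomic formulas;
\item each $d_j$ gives probability at least $q$ to the types containing $g$; and
\item $d_j(j)>0$ for each $j\in J$.
\end{enumerate}
Its \emph{value} is the probability that $d_*$ gives to the types containing $\delta$. For each set of kinds, these conditions are a Boolean combination of rational linear inequalities. By Fourier--Motzkin elimination, the values form a computable finite union of intervals with rational endpoints. It remains to show that they are exactly the possible numbers $\mu(s,\delta)$.

Given $M$ and $s$, take the kinds of the models $M(v)$ for $v$ in the support. Each state determines a joint distribution of the kind of $M(v)$ and the state's type in $M(v)$. Let $d_*$ be the distribution at $s$, and let $d_j$ be the distribution at some state where $j$ occurs. This is a table with value $\mu(s,\delta)$.

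Conversely, take a table. By (iv), $\lambda$ is positive on each of its kinds. Take a circle of length $1$ for each kind $K$, and choose a random point $\omega$ by choosing a circle according to $\lambda$ and then a uniform point on it. For each $j$, cut the circle of $K$ into half-open arcs of lengths $d_j(K,\tau)/\lambda(K)$, labelled by the types $\tau$. This gives a function $f_j$ from points to types. Choose an integer $L$ so that every nonempty arc has length at least $1/L$. Let $S$ consist of the rotations of the $f_j$ through multiples of $1/L$. By (ii), each member of $S$ determines truth values for the atomic formulas in $\Delta$.

If $\omega$ lies on the circle of $K$, then by (iv) and the choice of $L$, the map $f\mapsto f(\omega)$ takes $S$ onto $K$. Let each atomic program join $f$ to $f'$ under $v_\omega$ just when it joins $f(\omega)$ to $f'(\omega)$ in $M_K$. The map is then a surjective bounded morphism, so $f$ has type $f(\omega)$ under $v_\omega$. Only finitely many $v_\omega$ occur, so we have a PEDAL-model. At each rotation of $f_j$, the types are distributed according to $d_j$. Hence $\Pr(g)\geq q$ holds everywhere, and $\mu(f_*,\delta)$ is the value of the table.\qed
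\end{proof}

\section{Conclusion}

Return to Anne, who knows $\kk$ and is 60\% sure, of each input, that $\pp$ handles it correctly. Take $\eps=0.01$ in Theorem~\ref{main}. If $E$ runs forever, she must be at least 59\% sure of $\delta_E$. If $E$ halts, she may coherently be certain that $\delta_E$ is false, and she could remain so even if her confidence in $\pp$ rose to 99\% on each input. The formula $\delta_E$ contains no loops or tests, yet no algorithm tells her which case she is in. Whatever sound r.e.\ axioms she adds to PEDAL, there is a formula of which she should be at least 59\% sure and for which she cannot derive that its probability is positive.

Two questions remain. The proof of Lemma~\ref{seize}(b) relies on PEDAL's requirement of finite support, and I do not know whether the gap survives when countable support is allowed. Nor do I know whether $\eps$ can be removed. Lemma~\ref{trivial} gives an algorithm separating $\clb_q(\delta)=0$ from $\clb_q(\delta)>q$, and Corollary~\ref{approx} rules one out for every threshold below $q$. This leaves only the problem of separating $\clb_q(\delta)=0$ from $\clb_q(\delta)\geq q$.

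\end{document}
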